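# When Bellman Backups Preserve Causal Imitation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causality, Imitation Learning, Soft Q-Learning, Compounding Error

## Contributions

1. We give a graphical condition, *closure*, that decides whether Causal SQIL and Causal IQ-Learn propagate errors polynomially or exponentially in the horizon.
   **Context:** Tagor et al. (2026) run these algorithms on a window satisfying the sequential π-backdoor criterion. That criterion was established for cloning (Kumor et al., 2021).

2. Without closure, we show that the accuracy required is $e^{-\Theta(H)}$ for every discount $\gamma\le1/2$. For discounts near one, no accuracy suffices in general.
   **Context:** The upper bound needs no Markov, mixing or filter-stability assumption. The lower bound already holds with binary actions, infinite data and no hidden variables.

3. Under the bounded-confounding assumption of Tagor et al., every admissible window extends to a closed admissible window of the same length.
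   **Context:** This gives their algorithms a guarantee without changing the updates.

## Abstract

The sequential π-backdoor criterion certifies that cloning an expert on a set of covariates reproduces its reward. Recent work uses a sliding window of these covariates as the state of a soft Q-learning algorithm. We ask when the certificate survives the Bellman backups, and answer with a graphical criterion. Project the diagram onto the selected variables, and check whether every confounded component, with its parents, fits inside one transition of the window. If so, every $\varepsilon$-accurate fixed point has imitation gap at most $H\sqrt{2\varepsilon}$. For time-invariant diagrams in which the expert can use the selected observations and its last action, the condition is also necessary: when it fails, an error of $e^{-\Omega(H)}$ can produce a constant gap. This rate is tight for $\gamma\le1/2$. For every $\gamma\in(0,1)$ we also construct a fully observed task on which cloning is exact, while every soft fixed point fails unless the temperature is exponentially small. Finally, we show how to restore the condition under bounded confounding.

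## 1 Introduction

Causal imitation learning uses a causal diagram to choose the inputs of an imitator. When these inputs satisfy the sequential π-backdoor criterion, copying the expert's conditional action distribution reproduces its latent reward (J. Zhang et al., 2020; Kumor et al., 2021).

To reach long horizons, Tagor et al. (2026) restrict the inputs to a sliding window and replace cloning by SQIL (Reddy et al., 2020) or IQ-Learn (Garg et al., 2021). They regard the adjustment as independent of the learning algorithm. However, a Bellman backup asks more of a window than a policy does. It joins transitions from different trajectories whenever their windows agree, and the π-backdoor criterion says nothing about this operation.

We therefore ask: *which admissible windows remain safe when they are used for bootstrapping?* The answer resembles the bounded-confounding assumption of Tagor et al., with one difference. The bound must hold after the unselected variables have been discarded. An observed variable that is harmless to discard for cloning can make soft Q imitation exponentially unstable. Related work is reviewed in Appendix A, and the theorems are proved in Appendix B.

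**Notations.** All domains are finite and logarithms are natural. We write $P$ for the law under the expert and $P^\pi$ for the law under $do(\pi)$. The *gap* of $\pi$ is the total variation distance between $P(Y)$ and $P^\pi(Y)$. A C-component is a connected component of the bidirected edges of a graph (Tian & Pearl, 2002).

## 2 The Challenge of Bootstrapping on an Adjusted State

The diagram $\mathcal G_H$ has slices $t=0,\dots,H-1$, followed by the reward $Y$. Unobserved confounders are drawn as latent nodes. Slice $t$ ends with an action $X_t$, whose domain may depend on $t$, and $X_{H-1}\to Y$ is an edge. In each slice we *select* a set $\mathbf O_t$ of observed non-action variables. For $k\ge1$, the window is
$$\mathbf Z_t=(\mathbf O_{t-k:t},\,X_{t-k:t-1}).$$
Policies have the form $\pi_t(x\mid\mathbf z)$, and the *clone* is $\pi^*_t(x\mid\mathbf z)=P(X_t=x\mid\mathbf Z_t=\mathbf z)$. The family $(\mathcal G_H)$ is *time-invariant* if, apart from $Y$, it consists of the first $H$ slices of one graph whose edges and selection are invariant under time shifts.

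**Definition 1 (Admissible Window).** Let $\mathcal G_t'$ be obtained by replacing the parents of each $X_j$, $j>t$, with $\mathbf Z_j$. The window is admissible if, for every $t$, $\mathbf Z_t$ d-separates $X_t$ from $Y$ in $\mathcal G_t'$ once the edges out of $X_t$ are deleted.

Since $X_t\in\mathbf Z_{t+1}$, each $X_t$ is an ancestor of $Y$ in $\mathcal G_t'$. Definition 1 is therefore exactly the sequential π-backdoor criterion. Cloning is stable on any admissible window: an expected KL error of $\varepsilon$ per step gives a gap of at most $\sqrt{H\varepsilon/2}$, by Lemma 1 below, the chain rule and Pinsker's inequality.

### 2.1 Fixed Points of Causal SQIL and Causal IQ-Learn

We study Algorithms 2 and 3 of Tagor et al. with infinite data and tabular critics that know the time step. Both draw half of each batch from the expert. Accordingly, let $S$ be a fair sign, and draw a trajectory from $P$ if $S=1$ and from $P^\pi$ if $S=-1$. We write $\mathbb E$ for expectation under this mixture.

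Causal SQIL regresses on the reward $(1+S)/2$. Causal IQ-Learn minimizes $\mathbb E[-(1+S)\hat r+\hat r^2/2]$, where $\hat r=Q(\mathbf z,x)-\gamma V(\mathbf z')$ and $V$ is a frozen target. Completing the square shows that it regresses on the reward $1+S$ (cf. Al-Hafez et al., 2023). Up to additive constants and a factor of two in the temperature, both critics therefore solve
$$Q_t(\mathbf Z_t,X_t)=\mathbb E\big[S+\gamma V_{t+1}(\mathbf Z_{t+1})\mid\mathbf Z_t,X_t\big],\qquad V_H=0.\tag{1}$$
Throughout, $0<\gamma<1$.

**Definition 2 (Fixed Points).** A policy with full support is an *$\varepsilon$-fixed point* if there are $Q,V$ that satisfy (1) and, for all $t$ and all reachable $\mathbf z$,
$$0\le V_t(\mathbf z)-\max_xQ_t(\mathbf z,x)\le\varepsilon,\qquad \mathbb E^\pi\big[V_t(\mathbf Z_t)-Q_t(\mathbf Z_t,X_t)\big]\le\varepsilon.\tag{2}$$
It is a *soft fixed point at temperature $\alpha$* if (1) holds with $V_t=\alpha\log\sum_xe^{Q_t/\alpha}$ and $\pi_t=e^{(Q_t-V_t)/\alpha}$.

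In an $\varepsilon$-fixed point the critic is exact and the actor is nearly greedy. Soft fixed points exist by Brouwer's theorem. With at most $n$ actions per step, they are $(\alpha\log n)$-fixed points.

**Example 1 (A Critic That Prefers the Wrong Action).** Consider the diagram
$$N_t\to O_t\to X_t,\qquad (N_t,O_t,X_t)\to N_{t+1},\qquad N_H=Y.\tag{3}$$
Everything except $Y$ is observed, so the bounded-confounding assumption of Tagor et al. holds. Select $O_t$, which is the Markov boundary of $X_t$ once its outgoing edges are deleted. The resulting window is admissible.

Only the first step offers a choice, $\xi=X_0\in\{\pm1\}$. The expert picks $+1$, and $Y=\mathbf 1\{\xi=1\}$. The state $N_t$ stores $\xi$ and an independent fair sign $\zeta$. The sensor $O_t$ shows $\xi+\zeta$ at steps $1,\dots,k+1$, then $\zeta$ for $k+1$ steps, and $\zeta-\xi$ from then on.

Let $E_t=\mathbb E[\,\cdot\mid\mathbf Z_t,X_t]$. Unrolling (1) gives $Q_0=\sum_t\gamma^tE_0E_1\cdots E_tS$. The windows at steps $0$, $k+1$, $2k+2$ and $t\ge3k+3$ reveal exactly $\xi$, $\xi+\zeta$, $\zeta$ and $\zeta-\xi$, respectively. A window between two of these steps reveals at least the earlier quantity, so it drops out of the product by the tower property.

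Suppose the imitator always picks $-1$, so that $S=\xi$. Conditioning successively on $\zeta-\xi$, $\zeta$, $\xi+\zeta$ and $\xi$ reverses the sign:
$$\xi\ \mapsto\ \tfrac12(\xi-\zeta)\ \mapsto\ -\tfrac12\zeta\ \mapsto\ -\tfrac14(\xi+\zeta)\ \mapsto\ -\tfrac14\xi .$$
The three shorter products are $\xi$, $\xi/2$ and $0$. Put $\lambda=\gamma^{k+1}$, and assume $\lambda\ge0.89$ and $H\ge30(k+1)$. Then
$$Q_0(+1)-Q_0(-1)\le2(1+\dots+\gamma^k)\Big(1+\frac\lambda2-\frac14\sum_{i=3}^{29}\lambda^i\Big)<0,$$
because $\sum_{i=3}^{29}0.89^i>6$.

This difference is continuous in $\pi_0(+1)$ near $0$ and does not depend on $\alpha$. For small $\alpha$, the softmax update therefore maps a small interval $[0,p_0]$ into itself. Hence there are soft fixed points whose gap tends to $1$ as $\alpha\to0$. The assumptions cover both settings used by Tagor et al.: $\gamma=0.99$ with $(k,H)=(10,1000)$ or $(2,2000)$. $\blacksquare$

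## 3 Stable Causal Imitation Learning

### 3.1 The Closure Criterion

Let $\mathcal G_H^\circ$ be obtained by deleting all edges into actions and then projecting onto the selected variables and the actions. It has an edge $W\to W'$ if some directed path from $W$ to $W'$ has only discarded nodes in its interior. It has $W\leftrightarrow W'$ if some discarded node has such paths to both.

**Definition 3 (Closed Window).** The window is closed if every C-component of $\mathcal G_H^\circ$, together with its parents, lies within $k+2$ consecutive slices.

**Theorem 1 (Closure Criterion).** Let the window be admissible.

(a) If it is closed, then in every SCM compatible with $\mathcal G_H$, every $\varepsilon$-fixed point has gap at most $H\sqrt{2\varepsilon}$.

(b) Suppose that $(\mathcal G_H)$ is time-invariant, that $\mathbf O_t$ and $X_{t-1}$ are parents of $X_t$, and that the window is not closed for some horizon. Then there is $c>0$ such that, for all large $H$, some SCM compatible with $\mathcal G_H$ has an $e^{-cH}$-fixed point with gap at least $c$.

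For such families there is no intermediate regime, and a component that is one slice too long already causes exponential instability. In particular, suppose a discarded variable has edges $N_t\to N_{t+1}$ and $N_t\to O_t$ for all $t$. Then all the $O_t$ lie in one C-component, and no fixed window length is closed at every horizon.

### 3.2 The Cost of a Window That Is Not Closed

A training run might avoid a bad fixed point. The next theorem shows that there may be no good one.

**Theorem 2 (Every Fixed Point Can Fail).** Fix $\gamma\in(0,1)$, $k\ge1$ and $\delta\in(0,1/4]$. There is $c>0$ such that, for all large $H$, some SCM with diagram (3), at most two actions per step and binary $Y$ has the following properties.

- The expert and its clone obtain $Y=1$ with probability at least $1-\delta$.
- For every $\alpha\in[e^{-cH},1]$, every soft fixed point at temperature $\alpha$ obtains $Y=1$ with probability at most $\delta$.

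In this model the temperature leaves a small bias in the discarded state. The critic sees its trace on the sensor and rewards actions that cancel the trace. Those actions write a larger bias into the discarded state, and the cycle repeats.

For small discounts, nothing worse than exponential amplification can happen.

**Theorem 3 (Guarantee without Closure).** If the window is admissible and $\gamma\le1/2$, then every $\varepsilon$-fixed point has gap at most $8\sqrt{\varepsilon\,\gamma^{-H}}$.

Thus, under the hypotheses of Theorem 1(b) and for $\gamma\le1/2$, the accuracy needed to guarantee a small constant gap is $e^{-\Theta(H)}$. Example 1 shows that Theorem 3 does not extend to all discounts.

### 3.3 Closing a Window

Assumption 1(i) of Tagor et al. bounds the reach of extended parent sets in the projection of $\mathcal G_H$ onto all observed variables and $Y$. Applied to the last node of each C-component, it gives:

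> **(BC)** In this projection, every C-component, together with its parents, lies within $k+1$ consecutive slices.

**Theorem 4 (Ancestral Closure).** Given an admissible window, add to the selection every observed non-action variable that has a directed path to a selected variable avoiding all actions. The enlarged window, with the same $k$, is admissible. Under (BC) it is also closed.

The enlargement takes one graph search. It never adds a childless collider, such as the compass in the experiments of Tagor et al. In diagram (3) it restores $N_t$.

## 4 Conclusion

Admissibility determines whether the clone on a window matches the expert. Closure determines whether Bellman backups on that window recover its performance stably. Under bounded confounding, both can be obtained at once. When a persistent hidden state drives the selected sensors, soft Q imitation can compound errors exponentially even though cloning does not.

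# Supplementary Materials

## A Related Work

**Causal imitation learning.** Kumor et al. (2021) characterize sequential imitability, and Ruan et al. (2023) extend the framework to inverse reinforcement learning. Neither analyzes bootstrapping on the adjusted state. Lemma 1 adapts the sufficiency argument of Kumor et al., and the shares in Appendix B.6 adapt their parity constructions. Swamy et al. (2022) exhibit failures of cloning under hidden contexts, whereas cloning is exact in all our examples.

**Q-based imitation.** Al-Hafez et al. (2023) relate regularized IQ-Learn to SQIL. Xu et al. (2026) show that unregularized IQ-Learn essentially reduces to cloning, and that adding Bellman constraints removes compounding errors. Both work in an MDP. Theorem 2 shows that bootstrapping on an admissible window can instead create compounding errors. The proof of Theorem 1(a) uses the convex occupancy viewpoint of Ho & Ermon (2016). Simchowitz et al. (2025) obtain exponential compounding from a different source, statistical error with continuous actions.

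**Q-learning without a Markov state.** Singh et al. (1994) and Perkins & Pendrith (2002) study fixed points under partial observability. Li et al. (2006) discuss abstractions that represent the optimal policy but mislead Q-learning. Kara & Yüksel (2021) prove near-optimality of long windows under filter stability. These results concern a given reward. Here the effective reward depends on the learner's own errors, which drives both the amplification in Theorem 2 and the guarantee in Theorem 3. Ancestral sets were used as Markov abstractions by A. Zhang et al. (2020). Theorem 4 adds that they preserve π-backdoor admissibility under confounding. Majority amplification and one-time pads are standard tools.

## B Proofs

We use the standard fact that a walk d-connects its endpoints given $\mathbf Z$ if its colliders are ancestors of $\mathbf Z$ and its other nodes lie outside $\mathbf Z$. We also use the factorization
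$$P^\pi(\mathbf o_{0:t+1},x_{0:t})=P(\mathbf o_{0:t+1}\mid do(x_{0:t}))\prod_{s\le t}\pi_s(x_s\mid\mathbf z_s),\tag{4}$$
where $y$ replaces $\mathbf o_H$ at the last step.

### B.1 Two Lemmas

**Lemma 1.** On an admissible window, $Y$ and each transition $(\mathbf Z_u,X_u,\mathbf Z_{u+1})$ have the same law under the expert and the clone. Here $\mathbf Z_H=\varnothing$.

*Proof.* Let $P_t$ use the expert before step $t$ and the clone from step $t$ on. It suffices to compare $P_{t+1}$, whose diagram is $\mathcal G_t'$, with $P_t$. Transitions with $u<t$ precede $X_t$ and are unchanged.

Let $W\notin\mathbf Z_t\cup\{X_t\}$ belong to a transition with $u\ge t$. In $\mathcal G_t'$, the node $W$ is a later action or a parent of one. It therefore has a directed path to $Y$ that avoids $\mathbf Z_t\cup\{X_t\}$. An open backdoor path from $X_t$ to $W$ would extend along it to $Y$, contradicting admissibility.

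So $\mathbf Z_t$ is a backdoor set for the effect of $X_t$ on $Y$ and all such $W$ jointly. Redrawing $X_t$ from $P(x\mid\mathbf z)$ preserves their joint law with $(\mathbf Z_t,X_t)$. $\square$

For the upper bounds we may thus replace the expert by its clone, which changes neither Definition 2 nor the gap. Let $F_t=(\mathbf O_{0:t},X_{0:t})$, and define
$$M_t=\mathbb E[S\mid F_t],\quad D_t=\mathbb E[S\mid\mathbf Z_t,X_t],\quad \bar D_t=\mathbb E[S\mid\mathbf Z_t],\quad j_t=I(S;F_t),$$
with $j_{-1}=0$. By (4), $\mathbf O_{t+1}$ is independent of $S$ given $F_t$.

**Lemma 2.** We have $\mathbb EM_t^2\le2j_t$, $\ \mathrm{gap}(\pi)^2\le2j_{H-1}$, and
$$j_t-j_{t-1}\le(\log2)\,\mathbb ED_t^2-\tfrac12\mathbb E\bar D_t^2 .$$

*Proof.* For any variable $T$, we have $I(S;T)=\mathbb Ef(\mathbb E[S\mid T])$, where
$$f(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\in\big[u^2/2,\ u^2\log2\big].$$
This gives the first claim. By (4), the law of $Y$ given $F_{H-1}$ does not depend on the policy. The gap is therefore at most $\mathbb E|M_{H-1}|$, which gives the second claim. Finally, $X_t$ is independent of the earlier history given $(S,\mathbf Z_t)$. Hence
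$$j_t-j_{t-1}=I(S;X_t\mid F_{t-1},\mathbf O_t)\le I(S;X_t\mid\mathbf Z_t)=\mathbb Ef(D_t)-\mathbb Ef(\bar D_t).\qquad\square$$

### B.2 Proof of Theorem 1(a)

**Step 1: A common kernel.** Draw all actions independently and uniformly, so that the projected diagram is $\mathcal G_H^\circ$. A node is independent of its predecessors given the rest of its C-component and the parents of that component, both taken in the subgraph on the node and its predecessors (Tian & Pearl, 2002). For a node in slice $t+1$, closure places this set in slices $t-k$ and later. So the law of $\mathbf Z_{t+1}$ given $F_t$ is a kernel $T_t(\cdot\mid\mathbf Z_t,X_t)$. By (4) this kernel is common to all policies, and (1) becomes $Q_t=D_t+\gamma T_tV_{t+1}$.

**Step 2: Switching to the clone.** Let $\rho_t$ and $\sigma_t$ be the laws of $(\mathbf Z_t,X_t)$ under the clone and under $\pi$. Define
$$\Phi(\rho,\sigma)=2\,\mathrm{KL}\big(\rho\,\|\,\tfrac{\rho+\sigma}2\big),\qquad\Delta_t=\Phi(\rho_t,\sigma_t),\qquad K_t=\sum_{s=t}^{H-1}\gamma^{s-t},$$
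with $\Delta_{-1}=0$. Fix $t$, and let $\sigma'_s$ be the laws obtained by following $\pi$ before $t$ and the clone from $t$ on. For either this policy or $\pi$, Step 1 telescopes to show that the expectation of $\sum_{s\ge t}\gamma^{s-t}(D_s+V_s-Q_s)$ equals $\mathbb E^\pi V_t$. By (2),
$$\sum_{s\ge t}\gamma^{s-t}\langle D_s,\sigma_s'-\sigma_s\rangle\le K_t\varepsilon .$$
The function $\Phi(\rho_s,\cdot)$ is convex, with gradient $-1-D_s$ at $\sigma_s$. Therefore $\Delta_s\le\Phi(\rho_s,\sigma_s')+\langle D_s,\sigma_s'-\sigma_s\rangle$. Data processing gives $\Phi(\rho_s,\sigma'_s)\le\Delta_{t-1}$. Consequently
$$\bar\Delta_t:=\frac1{K_t}\sum_{s\ge t}\gamma^{s-t}\Delta_s\le\Delta_{t-1}+\varepsilon .$$

**Step 3: Summing over time.** Since $K_{t-1}=1+\gamma K_t$,
$$\bar\Delta_{t-1}=\frac{\Delta_{t-1}+\gamma K_t\bar\Delta_t}{K_{t-1}}\ge\bar\Delta_t-\frac\varepsilon{K_{t-1}}.$$
As $K_t$ decreases in $t$, we get $\bar\Delta_t\le\varepsilon+t\varepsilon/K_t$. Thus $\Delta_t\le K_t\bar\Delta_t\le(K_t+t)\varepsilon\le H\varepsilon$.

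On $[-1,1]$ we have $(1+u)\log(1+u)\ge u+3u^2/8$. Since $\mathbb ED_t=0$,
$$\Delta_t=2\,\mathbb E[(1+D_t)\log(1+D_t)]\ge\tfrac34\,\mathbb ED_t^2.$$
Because $\log2<3/4$, Lemma 2 gives $\mathrm{gap}(\pi)^2\le2\sum_t\Delta_t\le2H^2\varepsilon$. $\square$

### B.3 Proof of Theorem 3

We may assume $\varepsilon\le1$. Put
$$A_t=V_t-Q_t,\quad n_t=\mathbb EM_t^2,\quad u_t=\mathbb E[SV_t],\quad v_t=\mathbb EV_t^2,\quad e_t=M_t+\gamma V_{t+1}-Q_t .$$

**Step 1: An inequality for one step.** By (1), $\mathbb E[e_t\mid\mathbf Z_t,X_t]=0$. Using also $M_t=\mathbb E[S\mid F_t,\mathbf O_{t+1}]$, we obtain
$$\mathbb E[M_te_t]=n_t+\gamma u_{t+1}-u_t+\mathbb E[SA_t],$$
$$\mathbb Ee_t^2=n_t+2\gamma u_{t+1}+\gamma^2v_{t+1}-\mathbb EQ_t^2 .$$
Substitute these identities and $Q_t^2\ge V_t^2-2V_tA_t$ into
$$0\le\mathbb E\big(2(M_t-D_t)-e_t\big)^2=4(n_t-\mathbb ED_t^2)-4\,\mathbb E[M_te_t]+\mathbb Ee_t^2 .$$
The result is
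$$4\,\mathbb ED_t^2\le n_t+4u_t-2\gamma u_{t+1}-v_t+\gamma^2v_{t+1}+\mathbb E[(2V_t-4S)A_t].\tag{5}$$

**Step 2: The error term.** Backward induction with $\gamma\le1/2$ gives $-2\le Q_t\le V_t\le2+2\varepsilon$, so $0\le A_t\le6$. Moreover, $\mathbb E[(1-S)A_t]=\mathbb E^\pi A_t\le\varepsilon$. The last term of (5) is therefore
$$\mathbb E[(2V_t-4)A_t]+4\,\mathbb E[(1-S)A_t]\le28\varepsilon.$$

**Step 3: Summing over time.** Multiply (5) by $\gamma^t$ and sum. Since $u_0=u_H=v_H=0$, the terms in $u$ and $v$ contribute at most $\sum_t\gamma^t(2u_t-v_t/2)$. Also $2u_t-v_t/2=\mathbb E[2\bar D_tV_t-V_t^2/2]\le2\,\mathbb E\bar D_t^2$. Hence
$$\sum_t\gamma^t\big(4\,\mathbb ED_t^2-2\,\mathbb E\bar D_t^2\big)\le\sum_t\gamma^tn_t+56\varepsilon .$$
Let $\Sigma=\sum_t\gamma^tj_t$. By Lemma 2, the right side is at most $2\Sigma+56\varepsilon$, and the left side is at least
$$\frac4{\log2}\sum_t\gamma^t(j_t-j_{t-1})\ge\frac{4(1-\gamma)}{\log2}\,\Sigma\ge\frac{23}8\,\Sigma .$$
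So $\Sigma\le64\varepsilon$, and $\mathrm{gap}(\pi)^2\le128\,\varepsilon\gamma^{1-H}\le64\,\varepsilon\gamma^{-H}$. $\square$

### B.4 The Amplifier

Both lower bounds use the same process. It consists of rounds, and in each round the agent chooses a *coin* $\xi\in\{\pm1\}$.

- In the first round, the *seed*, the expert picks $+1$ with probability $1/4$. A sign $B_0$ equals $+1$ if $\xi=1$, and otherwise equals $+1$ with probability $1/3$. This round has a constant *display* $J$.
- The other rounds form epochs $i=0,1,\dots$ of $m$ rounds each, with $m$ odd. In each round of epoch $i$ the expert's coin is fair, and the display $J$ equals $B_i$ or $-\xi$ with probability $1/2$ each. The majority of the epoch's coins is $B_{i+1}$.

Under the expert every $B_i$ is fair. We consider imitators that toss the coins independently with fixed biases, and write $b_i$ for the mean of $B_i$ under the imitator.

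Let $\omega$ list all variables of the amplifier. Call a state, or a state–action pair, *regular* if the expert visits it with positive probability. An SCM *hosts* the amplifier if each step has a *view* $\Lambda_t$, a function of $\omega$, with the following properties.

- **(V1)** The pair $(\mathbf Z_t,X_t)$ determines $\Lambda_t$, and is independent of $(S,\omega)$ given $\Lambda_t$.
- **(V2)** At a coin step, $\Lambda_t$ is the coin. At other steps, $\mathbf Z_t$ alone determines $\Lambda_t$.
- **(V3)** Each coin starts a phase of views that determine it. A second phase follows, which starts with the view $J$ and consists of views that determine $J$. Next comes a coin step, a constant view or the end of the episode. The lengths of the two phases are the same for all coins.

Let $a\ge1$ and $a'>0$ be the sums of $\gamma^s$ over the two phases, where $s$ counts steps since the coin. Put $\eta=\min\{1/2,\,a'/(50a)\}$, and choose $m$ so that $e^{-\eta^2m/32}\le1/4$.

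Define $Q$ on regular pairs by (1). Take $V_t$ to be the maximum of $Q_t$ over regular actions, or alternatively, at coin steps, the soft maximum over the two values of the coin.

**Lemma 3.** For $0<\alpha\le1$, the biases can be chosen so that each coin has law proportional to $e^{Q/\alpha}$. For every such choice, each coin of epoch $i$ has mean in $(\eta b_i,b_i)$, and
$$\frac\alpha{9a}\le b_0\le\alpha,\qquad\min\{2b_i,\tfrac12\}\le b_{i+1}\le mb_i .$$

*Proof.* **Step 1: The value of a coin.** By (V1), (V2) and backward induction, $Q_t=\mathbb E[S+\gamma V_{t+1}\mid\Lambda_t]$. Moreover, $V_t$ is constant at coin steps and equals $Q_t$ at other steps. Unroll this recursion and use (V3) with the tower property. At a coin step this gives
$$Q(\xi)=a\,\mathbb E[S\mid\xi]+a'\,\mathbb E\big[\mathbb E[S\mid J]\mid\xi\big]+\text{const}.\tag{6}$$

**Step 2: The seed.** The imitator picks $+1$ with probability $(1+3b_0)/4$. By (6), the softmax condition is
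$$\alpha\log\frac{3(1-b_0)}{1+3b_0}=\frac{8ab_0}{(2-b_0)(2+3b_0)},\qquad -\tfrac13<b_0<1 .$$
A solution exists by the intermediate value theorem, and comparing signs forces $b_0>0$. The right side then lies in $[\frac32ab_0,2ab_0]$. The left side is at most $\alpha\log3$, and it is at least $\alpha\log2$ when $b_0\le1/9$. The bounds on $b_0$ follow.

**Step 3: The other coins.** Let $\psi(p)=2p/(4-p^2)$. This function is odd, and $p/2\le\psi(p)\le2p/3$ on $[0,1]$. If a sign $T$ is fair under the expert and has mean $p$ under the imitator, then
$$\mathbb E[S\mid T]=\frac{-pT}{2+pT}=\text{const}-\psi(p)T .$$
Consider a coin of mean $p$ in an epoch with $b_i=b>0$. Its display has mean $(b-p)/2$ under the imitator. Also $\mathbb E[B_i\mid\xi]=b(1-\mathbb E[S\mid\xi])/2$, so
$$\mathbb E[J\mid\xi]=\text{const}-\tfrac12\big(1-\tfrac12b\psi(p)\big)\xi.$$
By (6), the softmax condition is
$$\alpha\operatorname{artanh}p+a\psi(p)=\frac{a'}2\,\psi\Big(\frac{b-p}2\Big)\Big(1-\frac{b\psi(p)}2\Big).$$
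A solution in $(-1,1)$ again exists by the intermediate value theorem. The last factor is at least $2/3$, so comparing signs gives $0<p<b$. If $p\le\eta b$, the left side is at most $2ap\le a'b/25$, while the right side is at least $a'b/24$. Hence $p>\eta b$.

**Step 4: The majority.** Let $g(p)$ be the mean of the majority of $m$ independent signs of mean $p$. Then $g(0)=0$, and $g$ is concave on $[0,1]$ because $g'(p)$ is proportional to $(1-p^2)^{(m-1)/2}$. Hoeffding's inequality gives $g(\eta/4)\ge1/2$. Since the majority is monotone,
$$b_{i+1}\ge g(\eta b_i)\ge\min\{2b_i,\tfrac12\}.$$
Coupling each coin with a fair one gives $b_{i+1}\le mb_i$. $\square$

### B.5 Proof of Theorem 2

Each round takes $2k+2$ steps, numbered from $0$. The coin is the action at step $0$, and only one action is available at the other steps. The sensor shows $J$ at step $k+1$ and is otherwise blank, apart from the clock. The state $N_t$ stores the clock, the current $B_i$, the latest coin and the sum of the coins in the current epoch.

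The window is constant at step $0$. It reveals exactly $\xi$ at steps $1,\dots,k$ and exactly $J$ at steps $k+1,\dots,2k+1$. So every policy tosses independent coins, and the model hosts the amplifier with $a=1+\dots+\gamma^k$ and $a'=\gamma^{k+1}a$. Lemma 3 therefore applies to every soft fixed point.

Choose $m$ with $e^{-\eta^2m/32}\le\delta$. Run as many epochs as fit in the horizon, say $\ell=\Theta(H)$, and leave the remaining steps blank. For a small enough $c$, large $H$ and $\alpha\ge e^{-cH}$,
$$b_{\ell-1}\ge\min\{2^{\ell-1}\alpha/(9a),\ \tfrac12\}=\tfrac12.$$
The imitator's coins in the last epoch thus have means at least $\eta/2$, while the expert's are fair. Let $Y=1$ if these coins sum to at most $\eta m/4$. Hoeffding's inequality gives both claims, and the clone matches the expert by Lemma 1. $\square$

### B.6 Proof of Theorem 1(b)

We use the violation of closure to build a one-time pad. The actions carry out the amplifier, and the pad controls what the window reveals. Variables and coordinates not mentioned below are constant.

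**Step 1: Shares.** At some horizon $H_0$, a C-component with its parents extends from slice $\tau$ to slice $\tau+d$, with $d\ge k+2$. Hence there is a simple path $W_1\leftrightarrow\dots\leftrightarrow W_r$, possibly preceded by an edge $W_0\to W_1$, that starts in slice $\tau$, ends in slice $\tau+d$ and stays within these slices. Only $W_0$ can be an action.

Let $\Gamma$ be a finite cyclic group. For each edge $W_i\leftrightarrow W_{i+1}$, generate a uniform $U_i\in\Gamma$ at its discarded source. Copy it to both endpoints along the underlying paths, using a separate coordinate. If $W_0$ is present, it draws a uniform $U_0$, which is copied to $W_1$ in the same way. Otherwise put $U_0=0$.

With $U_{-1}=U_r=0$, let $W_i$ show only its *share* $U_i-U_{i-1}$. The shares are uniform subject to having sum zero. By time invariance, independent copies of this construction can be placed at any later times.

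**Step 2: Masks.** Each action has a *register* in $\Gamma$ and a *clear field*, together with its share if it is $W_0$. Take $\Gamma$ large enough to encode $\omega$. Normally the register holds the list of all amplifier variables generated so far.

A *mask* uses one copy of the shares, in slices $\tau,\dots,\tau+d$. In each of these slices, the agent adds that slice's shares to the register. This restores the list in slice $\tau+d$, and requires only $X_{t-1}$ and $\mathbf O_t$.

Call the steps $\tau+k+1,\dots,\tau+d-1$ *hidden*. There is at least one, since $d\ge k+2$. At a hidden step, $(\mathbf Z_t,X_t)$ lies strictly between slices $\tau$ and $\tau+d$. Given the shares in those intermediate slices, the total of the shares in slice $\tau$ is uniform. So the registers and shares in the window are jointly independent of $(S,\omega)$, and only the clear fields are informative.

At every other step, $\mathbf Z_t$ determines the list so far. Indeed, it contains an unmasked register, or all of slice $\tau$, or the last masked register together with the last shares.

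**Step 3: Hosting the amplifier.** Wait $H_0$ steps. Each round then consists of a mask, one ordinary slice and a second mask.

- In the first mask the clear field is blank, except that the coin is tossed there at the last hidden step. The coin is appended to the list at the next step.
- In the ordinary slice, a selected variable supplies the fresh randomness needed for $J$ or $B_0$, and the list is updated.
- Throughout the second mask the clear field shows $J$.

After the last round, add one blank mask, and then carry the list to the end of the episode. The view is the clear field at hidden steps and the whole list so far at other steps. Step 2 gives (V1)–(V3), with phase lengths that depend only on $d$ and $k$.

**Step 4: Stopping early.** Put $b_*=(1-\gamma)/(4(2m+3))$ and $\alpha=e^{-cH}$. Choose the biases successively as in Lemma 3, and call the resulting policy $\pi$. For large $H$ we have $b_0<b_*$. Stop at the first $\ell$ with $b_\ell\ge b_*$. Then $\ell\le\log_2(9a/\alpha)$, so the construction fits within the horizon if $c$ is small.

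Let $Y=\mathbf 1\{B_\ell=-1\}$, read from $X_{H-1}$. The gap of $\pi$ is $b_\ell/2\ge b_*/2$.

The likelihood ratio $L$ of $\omega$ under $\pi$ and the expert is a product of factors $1+h$, one for each coin. Since the $b_i$ at least double,
$$\sum|h|\le3b_0+m\sum_{i<\ell}b_i\le(2m+3)b_*=\frac{1-\gamma}4.$$
Hence $|\mathbb E[S\mid\omega]|=|1-L|/(1+L)\le(1-\gamma)/4$. The same bound holds for $\mathbb E[S\mid\mathbf Z_t,X_t]$, and so $|Q_t|\le1/4$ on regular pairs.

**Step 5: Full support.** Extend $\pi$ arbitrarily to irregular states, and mix it with the uniform policy with weight $\theta>0$. For the resulting policy $\pi^\theta$, define $Q^\theta$ by (1) with $V_t^\theta=\max_xQ_t^\theta$ over all actions.

The conditional mean of $S$ is $-1$ on irregular pairs. For small $\theta$, it is at most $(1-\gamma)/3$ on regular pairs. Thus $V^\theta\le1/3$ everywhere, and $Q^\theta\le-2/3$ on irregular pairs.

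The functions $V^\theta$ are uniformly bounded, and a regular pair leads to a regular state with probability tending to one as $\theta\to0$. Since $-2/3<-1/4$, backward induction gives $Q^\theta\to Q$ on regular pairs and $V^\theta\to V$ on regular states, where $V$ is the maximum over regular actions. Therefore
$$\mathbb E^{\pi^\theta}[V_t^\theta-Q_t^\theta]\to\mathbb E^\pi[V_t-Q_t]\le\alpha\log2<\alpha .$$
For small $\theta$, the policy $\pi^\theta$ is an $e^{-cH}$-fixed point with gap at least $b_*/3$. Decreasing $c$ if necessary completes the proof. $\square$

### B.7 Proof of Theorem 4

Write $\mathbf O^+$ for the enlarged selection and $\mathbf Z_t^+$ for its window.

**Admissibility.** Fix $t$, and let $\mathcal H\subseteq\mathcal H^+$ be the graphs tested in Definition 1 for the two windows. Call a node *late* if it comes after $X_t$ and is $Y$, an action or an element of $\mathbf O^+$. Every late node has a directed path to $Y$ in $\mathcal H$, and this path avoids $\mathbf Z_t$.

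Suppose a path from $X_t$ to $Y$ is open given $\mathbf Z_t^+$ in $\mathcal H^+$. Cut it at its first late node. Each edge of $\mathcal H^+\setminus\mathcal H$ has a late head, and its tail is late or lies in $\mathbf Z_t^+$. So the cut path lies in $\mathcal H$. Its non-colliders lie outside $\mathbf Z_t$. If all its colliders are ancestors of $\mathbf Z_t$ in $\mathcal H$, extending it to $Y$ contradicts admissibility of the original window.

Otherwise, let $W$ be the first collider that is not such an ancestor. It is an ancestor of an element of $\mathbf Z_t^+\setminus\mathbf Z_t$, along a path that precedes $X_t$ and so lies in $\mathcal H$. That element has an action-free path to an originally selected variable in slice $t-k$ or later. This variable is not in $\mathbf Z_t$, by the choice of $W$, so it is late. Thus $W$ has a directed path to $Y$ in $\mathcal H$ that avoids $\mathbf Z_t$. Following the cut path to $W$ and then this path gives the same contradiction.

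**Closure.** Consider an edge of $\mathcal G_H^\circ$ for the selection $\mathbf O^+$. Each discarded node on its underlying paths has an action-free path to the original selection. Such a node must be latent, since otherwise it would belong to $\mathbf O^+$. The edge is therefore also an edge of the projection onto all observed variables and $Y$. Closure now follows from (BC). $\square$

## C Limitations

**Idealized algorithms.** We analyze fixed points with infinite data, tabular time-indexed critics and replay drawn from the current policy. We do not analyze neural approximation or training dynamics, and our results do not contradict the experiments of Tagor et al.

**Scope of the lower bounds.** Theorem 1(b) uses approximate fixed points, large action sets, time-dependent mechanisms and an expert that can read $\mathbf O_t$ and $X_{t-1}$. Theorem 2 covers exact soft fixed points with binary actions, but only for diagram (3). The constants in both are asymptotic, so only Example 1 applies directly at $H=1000$.

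**Intermediate discounts.** Theorem 1 covers every $\gamma\in(0,1)$. For windows that are not closed, the gap vanishes with $\varepsilon$ at a fixed horizon when $\gamma\le1/2$, and need not vanish when $\gamma^{k+1}\ge0.89$. We have not located the threshold between these regimes.
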